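# The Link Cost of Cross-Determinism in the MIMO Broadcast Relay Channel at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*—A source with $K$ antennas serves $K$ single-antenna users over an invertible Gaussian channel, and a relay with $r\le K$ antennas sends one message of rate $R_0$ to all of them. For $K=r=2$, Razaghi and Caire asserted that at high SNR the relay raises the sum capacity by $R_0$. The improvement in fact has a finite ceiling, and we determine how fast the ceiling can be approached. With the high-SNR limit taken first, and for almost every channel, the least link rate that comes within $\delta$ of the ceiling is $3\log(1/\delta)+O(1)$ if $K=r=2$, is $2r\log(1/\delta)+O(1)$ if $r<K$, and is $(3K/2+o(1))\log(1/\delta)$ if $r=K$. Cooperating users would need at most $r\log(1/\delta)+O(1)$. Our lower bounds, which hold for all codes, are therefore beyond any converse that treats the users as one receiver. The key step shows that every nearly optimal code obeys an approximate cross-deterministic relation at each user. Dirty paper coding with an extra codeword for the relay, together with interference alignment when $r=K\ge3$, gives the matching upper bounds.

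## I. INTRODUCTION

We ask how much a common relay can add to the sum capacity of a MIMO broadcast channel, and what link rate it needs to do so. The channel is

$$Y=H^*X_0+Z,\qquad Y_r=G^*X_0+Z_r. \tag{1}$$

Here $K\ge 2$, the matrix $H\in\mathbb C^{K\times K}$ is invertible, and $G\in\mathbb C^{K\times r}$ has rank $r\ge1$. The input $X_0$ has power at most $P$, and all noise entries are independent $\mathcal{CN}(0,N)$. After $n$ channel uses the relay broadcasts an index $J$ taking at most $e^{nR_0}$ values. User $k$ decodes a private message $m_k$ from $(Y_k,J)$. The case $K=r=2$ is the channel of Razaghi and Caire [1].

Let $C_N(R_0)$ be the sum capacity, and let $C_N(\infty)$ be the sum capacity when every user is given $Y_r$. We study

$$R^\star(\delta)=\inf\Big\{R_0:\ \limsup_{N\to0}\,[C_N(\infty)-C_N(R_0)]\le\delta\Big\}. \tag{2}$$

Logarithms are natural. Implied constants depend only on $(H,G)$ unless stated otherwise.

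### A. The Cost of Cross-Determinism

In [1], *cross-determinism* means that a user's codeword and received signal nearly determine a function of the relay observation. It serves there as a design rule for the relay. We show that a relation of this kind is forced on every code near the ceiling, and that it is expensive. A user cannot predict that function from its received signal alone, so the relay must describe it over a large range as well as with high precision.

Put $A=G^*(H^*)^{-1}$ and $M=A^*A$.

*Theorem 1:* As $\delta\to0$, the following hold.

(a) If $r<K$ and no column of $H$ lies in the column space of $G$, then
$$R^\star(\delta)=2r\log(1/\delta)+O(1).$$

(b) If $r=K=2$ and $M_{12}\neq0$, then
$$R^\star(\delta)=3\log(1/\delta)+O(1).$$
If instead $M_{12}=0$, the coefficient is $2$.

(c) If $r=K\ge3$, then for every invertible $H$ and Lebesgue-almost every $G$,
$$R^\star(\delta)=(3K/2+o(1))\log(1/\delta).$$

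All statements remain true with $\liminf$ in place of $\limsup$ in (2).

Section II shows that the ceiling $\Delta=\lim_{N\to0}[C_N(\infty)-C_N(0)]$ is finite. Hence, for the channel of [1] with $M_{12}\ne0$, there are $c_1,c_2>0$ such that for every $R_0\geq 0$, all limit points of $C_N(R_0)-C_N(0)$ as $N\to0$ lie in

$$\big[\,\Delta-c_1e^{-R_0/3},\ \ \Delta-c_2e^{-R_0/3}\,\big]. \tag{3}$$

In the long run, each halving of the gap costs three relay bits, although the relay has only two antennas.

### B. Related Work

Kim [2] proved that exact cross-determinism makes the cut-set bound tight for a single destination. Without a relay, the sum capacity of the MIMO broadcast channel equals Sato's bound [3], in which the receivers cooperate under the least favorable noise correlation [4], [5]. Our formula for $\Delta$ is a high-SNR evaluation of that result. With a relay, capacity is known to within a constant gap [6], [7], which does not resolve a vanishing $\delta$.

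For a single destination, the question of reaching the infinite-link capacity is Cover's problem [8]. Wu, Barnes and Özgür [9] showed that no finite link suffices in the scalar Gaussian case. Bai, Wu and Özgür [10] gave a proof by optimal transport, and El Gamal, Gohari and Nair [11] obtained a general strengthened cut-set bound. Such bounds apply to (1) once the users are merged into one receiver, but they then cannot give a coefficient larger than $r$ (Section II-A). We adapt the argument of [10] to obtain this first $r$. The new parts are the additional term and the schemes that match it.

The additional $K/2$ in Theorem 1(c) also appears as the generic cost of linear computation broadcast over finite fields, found by Yao and Jafar [12]. Section V follows their pattern of submodularity for the converse and alignment for achievability. It uses the real interference alignment of Motahari et al. [13].

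## II. THE CHANNEL AND ITS CEILING

Set $X=H^*X_0/\sqrt N$ and rescale the outputs. Then

$$Y=X+Z,\qquad Y_r=AX+Z_r, \tag{4}$$

with unit-variance noises. A white input gives $X$ the covariance $\Phi=\frac{P}{KN}H^*H$.

Fix a positive definite matrix $\Sigma$ with unit diagonal such that

$$\Sigma+\Sigma M\Sigma=D=\operatorname{diag}(d_1,\dots,d_K). \tag{5}$$

To see that one exists, minimize $\log\det(\Sigma^{-1}+M)$ over positive definite matrices with unit diagonal. The objective is at least $-\log\det\Sigma$, so the minimum is attained. The gradient $-(\Sigma+\Sigma M\Sigma)^{-1}$ must be diagonal there. This is the least favorable noise condition of [5]. When $M$ is diagonal we take $\Sigma=I$.

Define $B=\Sigma A^*$ and $\Omega=I+AB$, and put

$$\Delta=\log\det(\Sigma^{-1}+M),\qquad \bar C=\log\det\Phi+\Delta .$$

Since $\det D=\det\Sigma\det\Omega$ and $BB^*=D-\Sigma$,

$$\Delta=\log\frac{\det\Omega}{\det\Sigma}=\log\frac{(\det\Omega)^2}{\det D},\qquad d_k=1+(BB^*)_{kk}. \tag{6}$$

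The natural coordinates for the problem are

$$U=D^{1/2}\Sigma^{-1}X=D^{-1/2}(X+BAX). \tag{7}$$

Write $U^\Gamma$ for $U$ plus fresh i.i.d. $\mathcal{CN}(0,\Gamma)$ noise, and let $\Pi_k=I-e_ke_k^*$.

*Lemma 1:* There is $\beta\in(0,1]$ such that, for every $k$, the pair $(Y_k,Y_r)$ is a stochastically degraded version of $U^{I+\beta\Pi_k}$.

*Proof:* As a linear observation of $U$ in white noise, $(Y_k,Y_r)$ has Gram matrix

$$D^{-1/2}\Sigma(e_ke_k^*+M)\Sigma D^{-1/2}=I-D^{-1/2}(\Sigma-\Sigma e_ke_k^*\Sigma)D^{-1/2}.$$

Since $\Sigma_{kk}=1$, the matrix $\Sigma-\Sigma e_ke_k^*\Sigma$ is positive semidefinite with kernel $\mathbb Ce_k$. For small $\beta$ the Gram matrix is therefore at most $I-\frac{\beta}{1+\beta}\Pi_k=(I+\beta\Pi_k)^{-1}$. For linear Gaussian observations, this ordering implies degradedness. ∎

The vector $U^\Gamma$ is a linear image of $X_0$ plus noise of covariance $O(N\|\Gamma\|)$. The Gaussian maximum entropy bound thus gives, for every code,

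$$\tfrac1n h(U^\Gamma)\le\bar C+K\log\pi e+o(1), \tag{8}$$

where $o(1)\to0$ as $N\to0$, uniformly over codes and bounded $\Gamma$.

*Proposition 1:* $C_N(0)=\log\det\Phi+o(1)$ and $C_N(\infty)=\bar C+o(1)$.

*Proof:* The first statement is the known high-SNR sum capacity [4]. By Lemma 1, all messages can be decoded from $U^I$, so (8) gives $C_N(\infty)\le\bar C+o(1)$. The reverse inequality follows by letting $q\to0$ in Section III-A. ∎

In particular, $\Delta$ does not depend on which solution of (5) is chosen.

### A. Discussion

The assertion in [1] that the sum capacity improves by $R_0$ carries no restriction on $R_0$. Proposition 1 contradicts it for $R_0>\Delta$. In the notation of [1], the argument solves $Y_1$ for the interfering codeword, which requires $\iota=|\underline h_1^*\underline v_2|^2p_2/N\to\infty$. But the dirty paper sum rate is at most $2\log(1/N)-\log(1+\iota)$ plus a term bounded as $N\to0$. So $\iota$ stays bounded for the beamformers that achieve the sum capacity.

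Suppose next that the users cooperate, with any noise correlation matrix $\Sigma'\succ0$. Wyner–Ziv compression of $Y_r$ with quantization noise $q$ achieves at least

$$\log\det\Phi+\log\det\Big(\Sigma'^{-1}+\frac{M}{1+q}\Big)\ge\bar C-Kq.$$

Its link rate is at most $\log\det(I+(I+A\Sigma'A^*)/q)=r\log(1/q)+O(1)$. No bound that is valid for cooperating users can therefore give a coefficient above $r$.

## III. APPROACHING THE CEILING

In this section $q$ is small and fixed, $L=1/q$, and $o(1)$ refers to $N\to0$. We use two standard tools.

*Successive Marton coding* [14]. Let $V_1,\dots,V_m$ be jointly Gaussian, let the input be a linear function of them, and let receiver $j$ see a memoryless output $O_j$. Suppose that

$$\rho_j=I(V_j;O_j)-I(V_j;V_1,\dots,V_{j-1})=h(V_j|V_1,\dots,V_{j-1})-h(V_j|O_j)$$

is positive for all $j$. Then receiver $j$ can recover the codeword $V_j^n$ and a message of any rate below $\rho_j$. With likelihood encoding [15], the selected codewords, averaged over codebooks, are asymptotically i.i.d. in total variation. Ordinary source coding theorems therefore apply to them.

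*Dithered quantization.* A uniform scalar quantizer with subtractive dither adds an independent error $\eta$ of variance $q$ per complex coordinate. Shared randomness can be fixed at the end. To count link rates we use the following fact:

(Q) If a variable lies in a $\sqrt q$-separated subset of $\mathbb C$ and is within mean square $v\ge q$ of a function of the side information, then its conditional entropy is at most $\log(v/q)+O(1)$.

This holds for any separation $\sqrt q$, by comparison with a probability mass function proportional to $e^{-|x-c|^2/v}$.

### A. A Relay with Any Number of Antennas

*Encoding:* Let $X\sim\mathcal{CN}(0,\Phi)$. For small $N$ we can write $AX=T+W$, where $T$ and $W\sim\mathcal{CN}(0,LI)$ are independent Gaussian vectors and $X-AX-W$ is a Markov chain. Set

$$V=X+BW,\qquad\text{so that}\qquad AV=T+\Omega W .$$

Thus $(V,T)$ determines $W$ and $X$. Encode in the order $V_1,\dots,V_K,T$. As in distributed decode-forward [7], the source picks a codeword, here $T$, for the relay to decode. It carries an extra message for user one.

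*Decoding:* The relay decodes $T$ from $Y_r=T+W+Z_r$ and forwards the extra message. It also sends the quantized remainder $\hat W=W+Z_r+\eta$. User $k$ decodes $V_k$ from

$$Y_k+(B\hat W)_k=V_k+Z_k+(B(Z_r+\eta))_k .$$

By (6), the noise here has variance at most $(1+q)d_k$. Since $N\operatorname{Cov}(V)$ tends to the fixed matrix $N\Phi$, the $K$ rates are positive for small $N$, and their sum is at least

$$\log\det\Phi-\log\det D-Kq+o(1).$$

For the extra message, note that $\mathbb E[VW^*]=L\Phi A^*(A\Phi A^*)^{-1}+LB$ does not depend on $N$. Hence $\operatorname{Cov}(W|V)\to LI$. Also $\operatorname{Cov}(T|Y_r)\to(L+1)I$. Its rate is therefore

$$h(T|V)-h(T|Y_r)=h(\Omega W|V)-h(T|Y_r)=2\log\det\Omega-r\log(1+q)+o(1).$$

This is bounded, and it is positive for small $q$.

By (6), the total rate is at least $\bar C-O(q)+o(1)$. By (Q), the link rate is at most $r\log(L/q)+O(1)$. Taking $q$ proportional to $\delta$ gives, for every channel,

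$$R^\star(\delta)\le2r\log(1/\delta)+O(1). \tag{9}$$

### B. A Relay with $K$ Antennas

When $r=K$, each user's own signal becomes useful side information.

*Encoding:* Let $X=T+W$ with independent $T\sim\mathcal{CN}(0,\Phi-LI)$ and $W\sim\mathcal{CN}(0,LI)$. Set $V=(I+BA)W$ and encode in the order $T_1,\dots,T_K,V_1,\dots,V_K$.

*Decoding:* Both $Y_k$ and $(A^{-1}Y_r)_k$ equal $T_k$ plus Gaussian noise of variance $L+O(1)$ that is independent of $T$. So user $k$ and the relay can both decode $T_k$, at rates that sum to at least

$$\log\det\Phi-K\log L-O(q)+o(1).$$

After subtraction, user $k$ holds $S_k=W_k+Z_k$ and the relay holds $W'=W+A^{-1}Z_r$. The relay quantizes $Q_k=(BAW')_k$ into $\hat Q_k$. Once user $k$ has $\hat Q_k$, it decodes $V_k$ from

$$S_k+\hat Q_k=V_k+Z_k+(BZ_r)_k+\eta_k .$$

These rates are positive for large $L$. Since $\det(I+BA)=\det\Omega$, their sum is at least $K\log L+2\log\det\Omega-\log\det D-Kq$. The total is again at least $\bar C-O(q)+o(1)$.

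It remains to deliver $\hat Q_k$ to user $k$. Let $\lfloor\cdot\rceil$ denote rounding to Gaussian integers. Suppose the relay first broadcasts a label $\Lambda$, generated from $W'$, at rate $\gamma\log L+O(1)$, such that

$$H(\lfloor Q_k\rceil\mid S_k,\Lambda)=O(1)\qquad\text{for all }k. \tag{10}$$

By (Q), a Slepian–Wolf bin index of rate $\log(1/q)+O(1)$ then conveys $\hat Q_k$. Hence

$$R^\star(\delta)\le(K+\gamma)\log(1/\delta)+O(1). \tag{11}$$

For $K=2$, take $\Lambda=\lfloor W'_1+W'_2\rceil$. Either user then knows both entries of $W'$ to bounded mean square error, so (10) holds with $\gamma=1$. If $M$ is diagonal, then $Q_k=M_{kk}W'_k$ and no label is needed, so $\gamma=0$. This proves the upper bounds in Theorem 1(a) and (b).

## IV. A LOWER BOUND ON THE LINK RATE

Fix $\delta\in(0,1)$, put $t=1/\delta$, and suppose that $\liminf_{N\to0}[C_N(\infty)-C_N(R_0)]\le\delta$. In this section and in Section V-A, variables are blocks of length $n$, and *all entropies and mutual informations are divided by $n$*.

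By Proposition 1 and Fano's inequality, for arbitrarily small $N$ there is a code with

$$\sum_kR_k\ge\bar C-2\delta,\qquad H(m_k|Y_k,J)\le\delta\quad\text{for all }k. \tag{12}$$

We may take the source and relay maps to be deterministic. We take $N$ so small that the $o(1)$ in (8) is at most $\delta$ for each of the finitely many noise covariances used below. Since

$$R_0\ge H(J)=H(J|X)+I(X;J),$$

the lower bounds in Theorem 1 follow from the next result.

*Theorem 2:* Every such code satisfies

$$H(J|X)\ge r\log t-O(1). \tag{13}$$

Let $s=r$ in case (a) of Theorem 1, $s=1$ in case (b) with $M_{12}\neq0$, and $s=K/2$ for almost every $G$ in case (c). Then also

$$I(X;J)\ge s\log t-O(1). \tag{14}$$

### A. Describing the Relay Noise

We prove (13) by the coupling method of [10]. Their Theorem 2.1 implies the following. A vector $\zeta\in\mathbb R^m$ with a density and finite second moment can be coupled with a standard Gaussian vector $\zeta_0$ so that $\mathbb E\langle\zeta,\zeta_0\rangle\ge m\,e^{(h(\zeta)-h(\zeta_0))/m}$. The entropies in this one formula are not normalized.

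Apply this, with $m=2rn$, to the law of $\sqrt2Z_r$ given each value of $(X,J)$. We have $h(Z_r|X,J)=h(Z_r)-H(J|X)$. By Jensen's inequality we obtain a standard complex Gaussian block $\tilde Z$, independent of the messages and $J$ taken together, with

$$\tfrac1n\operatorname{Re}\mathbb E\langle\tilde Z,Z_r\rangle\ge r\nu,\qquad \nu=e^{-H(J|X)/(2r)}\le1. \tag{15}$$

Choose $B_0$ with $AB_0=\Omega$. For small $\rho>0$, and in this subsection only, replace the users' noise by

$$Z=\rho B_0\tilde Z+Z',\qquad Z'\sim\mathcal{CN}(0,\Sigma-\rho^2B_0B_0^*),$$

where $Z'$ is fresh. Then $Z$ is i.i.d. $\mathcal{CN}(0,\Sigma)$ given the messages and $J$. As $\Sigma_{kk}=1$, the law of $(m_k,Y_k,J)$ is unchanged. By (12),

$$\bar C-O(\delta)\le I(X;Y,Y_r)\le h(Y)+h(Z_r-AZ)-h(Z_r)-h(Z'). \tag{16}$$

By (8) and a change of coordinates, $h(Y)\le\log\det(\pi e\Phi)+\delta$. Also $h(Z')\ge\log\det(\pi e\Sigma)-O(\rho^2)$.

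Let $\Omega'$ be the time-averaged covariance of $Z_r-AZ$. By (15), $\operatorname{tr}(\Omega^{-1}\Omega')\le r-2\rho r\nu$. Concavity of $\log\det$ gives

$$h(Z_r-AZ)\le\log\det(\pi e\Omega)-2\rho r\nu.$$

Substituting in (16) and using (6), we get $2\rho r\nu\le O(\rho^2)+O(\delta)$. Taking $\rho$ to be a small constant multiple of $\nu$ yields $\nu^2=O(\delta)$, which is (13). ∎

### B. Cross-Determinism Is Necessary

We now use the fact that the users decode separately. First, message $m_k$ loses only a bounded rate when noise of variance $1/\delta$ is added to every coordinate of $U$ except $U_k$.

*Lemma 2:* $I(m_k;U^{I+t\Pi_k})\ge R_k-O(1)$.

*Proof:* Put $a(\tau)=h(U^{I+\tau\Pi_k})$ and $b(\tau)=h(U^{I+\tau\Pi_k}|m_k)$. Both are nondecreasing. Lemma 1 and (12) give

$$R_k-\delta\le a(\beta)-b(\beta)\le a(0)-b(0)\le R_k. \tag{17}$$

The messages are independent, so

$$a(0)-K\log\pi e=I(X;U^I)\ge\sum_jI(m_j;U^I)\ge\bar C-O(\delta). \tag{18}$$

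With (8), this gives $a(\beta)-a(0)=O(\delta)$. Then (17) gives $b(\beta)-b(0)=O(\delta)$.

For fresh noise $Z'\sim\mathcal{CN}(0,\beta\Pi_k)$,

$$b(\tau+\beta)-b(\tau)=I(Z';\,U^{I+\tau\Pi_k}+Z'\mid m_k),$$

which is nonincreasing in $\tau$ by data processing. Hence $b(t)-b(0)\le\lceil t/\beta\rceil\,O(\delta)=O(1)$. Since $a(t)\ge a(0)$, the claim follows from (17). ∎

Let $\tilde U=U^{tI}$ be a coarse view of the input. Let $O_k$ be $U_k$ plus fresh unit-variance noise. Given the coarse view, $m_k$ determines $U_k$ down to the noise level.

*Lemma 3:* $I(X;O_k\mid\tilde U,m_k)=O(1)$ for every $k$.

*Proof:* By the chain rule,

$$I(X;O_k|\tilde U,m_k)=I(X;O_k|\tilde U)-I(m_k;O_k,\tilde U)+I(m_k;\tilde U). \tag{19}$$

The first term on the right is at most $\log(1+t)$. The pair $(O_k,\tilde U)$ can be degraded to $U^{I+t\Pi_k}$, so $I(m_k;O_k,\tilde U)\ge R_k-O(1)$ by Lemma 2. By independence of the messages and (8),

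$$\sum_kI(m_k;\tilde U)\le I(X;\tilde U)\le\bar C-K\log t+\delta. \tag{20}$$

The sum of (19) over $k$ is thus at most $K\log(1+1/t)+\bar C-\sum_kR_k+O(1)=O(1)$. Each summand is nonnegative. ∎

By (7), $(BAX)_k=\sqrt{d_k}\,U_k-X_k$. Lemma 3 therefore says that, given the coarse view, $m_k$ and $Y_k$ determine the relay projection $(BY_r)_k$ up to a bounded rate. This is a cross-deterministic relation of the kind sought in [1], and it holds for an arbitrary code satisfying (12).

### C. Describing the Signal

Let $E$ be a subspace of the $K$-dimensional space $\mathcal E$ of linear forms in $X$. Let $O_E$ be the observation of an orthonormal basis of $E$ in fresh unit-variance noise. Define

$$f_0(E)=I(X;O_E\mid\tilde U),\qquad f(E)=I(X;O_E\mid\tilde U,J).$$

Only finitely many subspaces will be used, all fixed by the channel. Let $E_k$ be the span of the forms $X_k$ and $U_k$.

*Lemma 4:* The following hold.

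1. $f(E+E')+f(E\cap E')\le f(E)+f(E')+O(1)$, and likewise for $f_0$.
2. $f_0(E)=\dim E\cdot\log t+O(1)$.
3. $I(X;J)\ge f_0(E)-f(E)$.
4. $f(E_k)\le\log t+O(1)$.

*Proof:* If an observation $O'$ has fresh noise, then $I(X;O'|\cdot)$ is $h(O'|\cdot)$ minus the entropy of that noise. This has two consequences.

- Further conditioning cannot increase $I(X;O'|\cdot)$.
- If the forms seen in $O'$ lie in the span of those seen in $O$, and both have unit-variance noise, then $I(X;O'|O,\cdot)=O(1)$. Indeed, $O'$ differs from a linear function of $O$ by noise of bounded variance.

For 1), the first consequence gives

$$I(X;O_E|O_{E'},O_{E\cap E'},\tilde U,J)\le I(X;O_E|O_{E\cap E'},\tilde U,J).$$

By the second, the two sides are $f(E+E')-f(E')$ and $f(E)-f(E\cap E')$, up to $O(1)$. The same argument works without $J$.

For 2), the upper bound holds because $O_E$ differs from a linear function of $\tilde U$ by noise of variance $O(t)$. By (18) and (20),

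$$f_0(\mathcal E)\ge I(X;U^I)-I(X;\tilde U)-O(1)\ge K\log t-O(1).$$

The lower bound for general $E$ follows from 1), applied to $E$ and its orthogonal complement.

For 3), we have $f_0(E)-f(E)=I(J;O_E|\tilde U)\le I(X;J)$.

For 4), write

$$f(E_k)\le I(X;Y_k|\tilde U,J)+I(X;O_k|\tilde U,J,Y_k)+O(1).$$

The first term is at most $\log t+O(1)$. The second is at most $H(m_k|Y_k,J)+I(X;O_k|\tilde U,m_k)$, which is $O(1)$ by (12) and Lemma 3. ∎

*Proof of (14) in case (b):* If $M_{12}\ne0$, then (5) rules out $\Sigma=I$. So $X_1$ and $U_1$ are linearly independent forms, and $E_1=\mathcal E$. Lemma 4 gives $I(X;J)\ge2\log t-\log t-O(1)$. ∎

*Proof of (14) in case (a):* Let $F$ be the row space of $A$. The hypothesis says that the form $X_k$ is not in $F$. By (7), $E_k+F$ is spanned by $F$ and $X_k$, so it has dimension $r+1$. Since $J$ is a function of $Y_r$,

$$\begin{aligned}
f(E_k+F)-f(F)&\ge I(X;Y_k\mid\tilde U,J,O_F)-O(1)\\
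&\ge I(X;Y_k\mid\tilde U,Y_r,O_F)-O(1)\\
&\ge f_0(E_k+F)-f_0(F)-O(1)\\
&\ge\log t-O(1).
\end{aligned}$$

The third line uses that $Y_r$ sees only forms in $F$. Parts 1) and 4) of Lemma 4 now give $f(E_k\cap F)=O(1)$.

By (7), $E_k\cap F$ contains the $k$th row of $BA=\Sigma M$, and these $K$ rows span $F$. Hence $f(F)=O(1)$ by 1). Parts 2) and 3) give $I(X;J)\ge r\log t-O(1)$. ∎

## V. A FULL-RANK RELAY WITH THREE OR MORE USERS

Let $r=K\ge3$. It is enough to prove Theorem 1(c) when $\Sigma$ lies outside a null set. Indeed, $M=\Sigma^{-1}D\Sigma^{-1}-\Sigma^{-1}$ is a smooth function of the $K^2$ real parameters $(\Sigma,D)$. A null set of matrices $\Sigma$ therefore produces a null set of Hermitian matrices $M$. Its preimage under $A\mapsto A^*A$ is null because the Wishart law has a density.

### A. The Converse

In the coordinates $\Sigma^{-1}X$, the space $E_k$ is spanned by $e_k^*$ and $e_k^*\Sigma$. Let $E_{\rm o}$ and $E_{\rm e}$ be the sums of the $E_k$ over odd and even $k<K$, respectively. For almost every $\Sigma$:

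- if $K$ is even, then $E_{\rm o}=\mathcal E$;
- if $K$ is odd, then $E_{\rm o}$ and $E_{\rm e}$ are hyperplanes that meet the plane $E_K$ in distinct lines $\ell_{\rm o}$ and $\ell_{\rm e}$.

To see this, note that each condition follows from the nonvanishing of a polynomial in the off-diagonal entries of $\Sigma$. For even $K$, take the determinant of the generators of $E_{\rm o}$. For odd $K$, append either generator of $E_K$ to the generators of $E_{\rm o}$ or $E_{\rm e}$, and form the $2\times2$ determinant of the four resulting determinants.

Both polynomials are nonzero at the matrix with rows $e_k^*+e_{k+1}^*$, indices taken modulo $K$. The Hermitian matrices with zero diagonal are a real form of the complex ones, so both polynomials are nonzero at almost every $\Sigma$.

For even $K$, Lemma 4 gives $f(\mathcal E)\le\frac K2\log t+O(1)$ directly. For odd $K$, it gives, up to $O(1)$,

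$$2f(\mathcal E)+f(E_K)\le2f(\mathcal E)+f(\ell_{\rm o})+f(\ell_{\rm e})\le f(E_{\rm o})+f(E_{\rm e})+2f(E_K).$$

Hence $2f(\mathcal E)\le\sum_kf(E_k)+O(1)\le K\log t+O(1)$. In both cases

$$I(X;J)\ge f_0(\mathcal E)-f(\mathcal E)\ge\tfrac K2\log t-O(1).$$

This completes the proof of Theorem 2. ∎

### B. An Aligned Label

We build the label of Section III-B from a constellation for the interference channel whose matrix is $\Sigma$. The construction is that of [13], applied to real and imaginary parts. Constants in this subsection may depend on $\epsilon$.

*Lemma 5:* For almost every $\Sigma$, every $\epsilon>0$ and every $L\geq1$, there is a finite set $\mathcal Z\subset\mathbb C$ with $\log|\mathcal Z|\ge(\frac12-\epsilon)\log L$ and the following properties. As $z$ ranges over $\mathcal Z^K$, each entry $\xi_k$ of $\xi=\Sigma z$ is $O(\sqrt L)$, lies in a $1$-separated set, and determines $z_k$.

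*Proof:* We use a consequence of the Kleinbock–Margulis theorem [16]. Take $m$ distinct monomials in real variables, including the monomial $1$. At almost every point there is $c>0$ such that, for all $b\geq1$, every nontrivial integer combination with coefficients of size at most $b$ has modulus at least $cb^{-m}$.

For $g\in[1,2]$, let $\theta\in\mathbb R^p$, with $p=K(K-1)$, list the real and imaginary parts of the entries of $g\Sigma$ above the diagonal. By Fubini's theorem, for almost every $\Sigma$ we can fix $g$ so that the statement above holds at $(g,\theta)$ for every finite set of monomials.

Let $\mathcal F_j$ be the set of $j^p$ monomials in $\theta$ with all exponents below $j$. Let $\mathcal A$ be the set of their combinations with coefficients in $\{1,\dots,b\}$, and put $\mathcal Z=\lambda g(\mathcal A+i\mathcal A)$.

The real and imaginary parts of $\xi_k/\lambda$ are integer combinations, with coefficients $O(b)$, of the $m=j^p+(j+1)^p$ monomials in $g\mathcal F_j\cup\mathcal F_{j+1}$. The coefficients on $g\mathcal F_j$ are those that define $z_k$. If $\lambda$ is a large constant times $b^m$, distinct coefficient vectors give values of $\xi_k$ at distance at least $1$. In particular, $\xi_k$ determines $z_k$.

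Take $b=\lceil L^{1/(2m+2)}\rceil$. Then $|\xi_k|=O(b^{m+1})=O(\sqrt L)$ and

$$\log|\mathcal Z|=2j^p\log b\ge\frac{j^p}{m+1}\log L .$$

The ratio $j^p/(m+1)$ tends to $1/2$ as $j\to\infty$, so a large fixed $j$ suffices. ∎

Let $z$ be uniform on $\mathcal Z^K$, independent of everything else, and define

$$\Lambda=\lfloor W'-\Sigma z\rceil .$$

The entry $\xi_k$ is within bounded mean square of $S_k-\Lambda_k$. By (Q) and Lemma 5, $H(z_k|S_k,\Lambda)\le H(\xi_k|S_k,\Lambda)=O(1)$. Since $BA=D\Sigma^{-1}-I$, the value $Q_k$ is within bounded mean square of

$$d_k\big((\Sigma^{-1}\Lambda)_k+z_k\big)-S_k .$$

This proves (10).

For the rate of the label, (Q) gives $H(\Lambda)\le K\log L+O(1)$. Given $(W',\Lambda)$, only $O(1)$ values of $\xi$ are possible, so $H(\Lambda|W')\ge K\log|\mathcal Z|-O(1)$. Therefore

$$I(W';\Lambda)\le K(\tfrac12+\epsilon)\log L+O(1).$$

By the strong functional representation lemma [17], the same joint law of $(W',\Lambda)$ can be realized with $\Lambda$ a function of $W'$ and independent shared randomness $\Theta$, where

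$$H(\Lambda|\Theta)\le I(W';\Lambda)+\log(1+I(W';\Lambda))+O(1).$$

Thus (11) holds with $\gamma=K(\frac12+2\epsilon)$. As $\epsilon$ is arbitrary, Theorem 1(c) follows. ∎

## VI. CONCLUSION

At high SNR, a common relay adds at most a constant $\Delta$ to the sum capacity of a square, invertible MIMO broadcast channel. Coming within $\delta$ of this ceiling has two costs. The relay spends $r\log(1/\delta)$ on its own noise, as it would for a single destination. Because the users decode separately, for almost every channel it must also spend $s\log(1/\delta)$ on the signal, with $s=r$ for $r<K$ and $s=K/2$ for $r=K$. Both costs can be met together, to leading order. We have not determined the additive constants in Theorem 1(a) and (b), nor the coefficient on the exceptional null set in (c).
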